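# Optimistic Gradient Descent Ascent without Convexity for Competitive Opinion Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In competitive opinion optimization, two budgeted players push the internal opinions of a social network in opposite directions. Opinions saturate, so the game is nonconvex-nonconcave, and Optimistic Gradient Descent Ascent (OGDA) has been analyzed there only through a convex-concave surrogate. We ask when OGDA converges in the game itself. The answer depends on the ratio of the two learning rates. The last iterate approaches the set of first-order equilibria for every smooth objective if and only if this ratio equals the ratio of the budgets. It does so for every smooth increasing objective if and only if the ratio lies between 1 and the ratio of the budgets. For the exactly clipped sum of opinions, the previously proposed algorithm stops after finitely many steps, with both budgets on the most influential node.

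## 1 Introduction

In DeGroot's model [6], individuals repeatedly average the opinions of their neighbors. Friedkin and Johnsen [9] added a fixed internal opinion for each individual, which lets disagreement persist, and Bindel et al. [4] studied the resulting steady state as the equilibrium of a game. Gionis et al. [10] asked how one outside agent should intervene to maximize the sum of expressed opinions.

Chen, Lu, Lin and Fu [5] introduced a version with two agents. A min player and a max player each add a vector of bounded $L_1$-norm to the internal opinions, and the result is clipped to $[-1,1]$. To analyze OGDA, they replace the payoff by a strongly convex-strongly concave surrogate and apply the theory of Wei et al. [19]. The resulting error does not vanish with time. They suggest nonlinear objectives and unequal budgets as further directions.

Some special structure is needed to do without a surrogate. For general smooth min-max problems, finding even a first-order equilibrium is PPAD-hard [2] and takes exponentially many queries [3]. This game has two special features: the payoff depends only on the net push, and the two strategy sets have the same shape. We ask whether these features alone make learning converge.

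### Our Results: Matching Learning Rates to Budgets

Let the budgets be $a,b$ and the learning rates $\alpha,\beta$, small relative to the smoothness of the objective. For networks with at least three nodes we obtain a complete classification.

| Class of objectives | OGDA converges on the whole class, from every start, if and only if |
|---|---|
| smooth | $\beta/\alpha=b/a$ |
| smooth and increasing | $\beta/\alpha$ lies between $1$ and $b/a$, inclusive |

Convergence means that the first-order duality gap of the last iterate tends to zero. With equal budgets, as in [5], both rows require equal learning rates.

Sufficiency in the first row (Theorem 1) holds for every compact convex shape of the strategy sets, with dimension-free rates. Some iterate has gap at most $\epsilon$ within $O(\epsilon^{-4})$ steps, and within $O(\epsilon^{-2})$ steps if $a\ne b$. The reason is that both players receive the same gradient, so their rescaled strategies can only move closer together. The second row (Theorem 2) also uses an order-preservation property of the simplex. For every excluded ratio, Theorem 3 constructs exact cycles at all small step sizes.

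Theorem 4 treats the nonsmooth clipped sum and identifies the limit of the algorithm of [5]. The true duality gap there can be linear in the number of nodes.

### Related Work

*Nonconvex-Nonconcave Min-Max Optimization.* Known global guarantees assume, for example, concavity for one player [16], a two-sided Polyak–Łojasiewicz condition [20], or a Minty or weak Minty condition [1,7]. Without such assumptions, gradient methods can cycle [14]. We assume no inequality of this kind. To our knowledge, payoffs of the form $\phi(y-x)$ on homothetic sets have not been identified before as a class on which gradient play converges.

*Unequal Learning Rates.* Separating the players' time scales is a standard way to stabilize descent-ascent [8,16], and insufficient separation can produce cycles [12]. For optimistic exponential weights in zero-sum matrix games, a bound on the product of the rates suffices [13]. Here the admissible ratios form a point or a bounded interval, and strong separation in either direction is harmful.

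*Projected Processes with a Common Input.* It is classical that two processes reflected in one convex set and driven by one input do not move apart [15,18]. We also use the finite length of sequences of orthogonal projections, due to Güntürk and Thao [11]. Arguing through a bounded sum of squared steps follows Anagnostides et al. [1]. In our setting the common input is produced by the game, and the main work is to control this feedback.

## 2 Preliminaries

A network has $n$ nodes, weights $w_{ij}\ge0$ with $w_{ii}>0$, and internal opinions $s\in[-1,1]^n$. At equilibrium the expressed opinions satisfy
$$z_i=\frac{w_{ii}s_i+\sum_{j\ne i}w_{ij}z_j}{\sum_jw_{ij}},$$
so $z=Qs$ for a row-stochastic matrix $Q$. The *influence* of node $j$ is $\ell_j=\sum_iQ_{ij}$.

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the unit $L_1$-ball, $e_j$ for the unit vectors, and $\Pi_Z$ for projection onto $Z$. A vector $\nu$ is *normal* to $Z$ at $z\in Z$ if $\langle\nu,z'-z\rangle\le0$ for all $z'\in Z$.

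### 2.1 Competitive Opinion Optimization

The min player subtracts $x\in\mathcal X=a\mathcal K$ from $s$, and the max player adds $y\in\mathcal Y=b\mathcal K$. Here $a,b>0$ and $\mathcal K$ is compact and convex. The min player pays
$$f(x,y)=\phi(y-x).$$
Up to the sign of $x$, the game of [5] is the case $\mathcal K=\mathcal B$, $a=b=k$, and
$$\phi(d)=\sum_j\ell_j\operatorname{clip}(s_j+d_j).\tag{1}$$

We call $\phi$ *$L$-smooth* if $\nabla\phi$ is $L$-Lipschitz on $\mathcal Y-\mathcal X$, and *increasing* if $\nabla\phi\ge0$ there. Any smooth nondecreasing replacement for the clip makes (1) smooth and increasing. With the same replacement, polarization and the sum of the nodes' costs are smooth but generally not increasing.

Let $G=\max_{\mathcal Y-\mathcal X}\|\nabla\phi\|$ and $D=\operatorname{diam}\mathcal X+\operatorname{diam}\mathcal Y$.

### 2.2 Performance Measure for Convergence

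A pure saddle point need not exist, so we use the duality gap of the linearized game. With $g=\nabla\phi(y-x)$, let
$$\operatorname{gap}(x,y)=\max_{x'\in\mathcal X}\langle g,x'-x\rangle+\max_{y'\in\mathcal Y}\langle g,y'-y\rangle .$$
This function is continuous and nonnegative. Its zeros are the *first-order equilibria*. If the gap tends to zero along a sequence, every limit point of the sequence is such an equilibrium.

## 3 Multiagent Learning with Matched Learning Rates

Since $-\nabla_xf=\nabla_yf=\nabla\phi$, OGDA takes the following form.

**Algorithm 1 (OGDA).** Start from any $x_0,\hat x_1\in\mathcal X$ and $y_0,\hat y_1\in\mathcal Y$. Write $d_t=y_t-x_t$ and $g_t=\nabla\phi(d_t)$. For $t\ge1$, set
$$\begin{aligned}x_t&=\Pi_{\mathcal X}(\hat x_t+\alpha g_{t-1}),&\hat x_{t+1}&=\Pi_{\mathcal X}(\hat x_t+\alpha g_t),\\ y_t&=\Pi_{\mathcal Y}(\hat y_t+\beta g_{t-1}),&\hat y_{t+1}&=\Pi_{\mathcal Y}(\hat y_t+\beta g_t).\end{aligned}$$

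Write $\operatorname{gap}_t=\operatorname{gap}(x_t,y_t)$ and $\gamma_t=\|g_t-g_{t-1}\|$. Exchanging the players and replacing $\phi(d)$ by $-\phi(-d)$ preserves $g_t$, the gap, smoothness, and the property of being increasing. We use this symmetry freely.

### 3.1 Sequences Driven by a Common Gradient

A sequence $(z_t)$ in a compact convex set $Z$ is *driven* if $z_{t+1}=\Pi_Z(z_t+g_t)$ for all $t\ge1$. Put $r=a/\alpha$ and $R=b/\beta$. Then $p_t=\hat x_t/\alpha$ is driven in $r\mathcal K$, and $q_t=\hat y_t/\beta$ is driven in $R\mathcal K$. Define
$$u_t=p_{t+1}-p_t,\qquad v_t=q_{t+1}-q_t,\qquad\delta_t=\beta v_t-\alpha u_t .$$
For a horizon $T$, let $U=(\sum_{t=1}^T\|u_t\|^2)^{1/2}$. Define $V,\Delta,\Gamma$ in the same way from $v_t,\delta_t,\gamma_t$. "Bounded" always means bounded independently of $T$.

The next three lemmas are proved in Appendices A–C.

**Lemma 1.** *Let $(z_t)$ be driven in a set of diameter $\rho$, and let $w_t=z_{t+1}-z_t$.*

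- *(a) We have $\|w_t\|^2\le\langle g_t,w_t\rangle\le G^2$. For $t\ge2$, also $\langle g_t,w_t\rangle\le(\|w_{t-1}\|+\gamma_t)\|w_t\|$.*
- *(b) We have $\sum_{t=i}^j\|w_t\|^2\le\rho\,(G+\sum_{t=i+1}^j\gamma_t)$.*
- *(c) If $\gamma_t\to0$, then $w_t\to0$.*

**Lemma 2 (Synchronization).** *Let $\psi_t$ be the difference of two sequences driven in the same set $Z$. Then $\sum_t\|\psi_{t+1}-\psi_t\|^2\le\|\psi_1\|^2$. If $Z$ is a polytope, then also $\sum_t\|\psi_{t+1}-\psi_t\|<\infty$.*

**Lemma 3.** *Let $\phi$ be $L$-smooth and $L(\alpha+\beta)\le1/4$. For every $T$,*
$$\Gamma\le4G+2L\Delta,\qquad\sum_{t=1}^T\langle g_t,\delta_t\rangle\le GD+G\Delta+L\Delta^2.\tag{2}$$
*Moreover:*

- *(i) If $\Delta$ is bounded, then $\operatorname{gap}_t\to0$ and $\sum_{t\le T}\operatorname{gap}_t^2=O(\sqrt T)$.*
- *(ii) If $U$ and $V$ are bounded, then $\sum_{t\le T}\operatorname{gap}_t^2=O(1)$.*
- *(iii) If $\sum_t\|\delta_t\|<\infty$, then $U$ and $V$ are bounded and $d_t$ converges.*

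*The constants in (i) and (ii) depend only on the assumed bounds and on $L,G,D,\alpha,\beta$.*

### 3.2 Convergence Results for Arbitrary Objectives

**Theorem 1.** *Let $\mathcal K$ be compact and convex, let $\phi$ be $L$-smooth, and suppose that $L(\alpha+\beta)\le1/4$ and $\beta/\alpha=b/a$. From every initialization, $\operatorname{gap}_t\to0$ and*
$$\frac1T\sum_{t=1}^T\operatorname{gap}_t^2\le\begin{cases}c/\sqrt T&\text{if }a=b,\\ c/T&\text{if }a\ne b,\end{cases}$$
*where $c$ depends only on $L,G,D,\alpha,\beta$. If $a=b$ and $\mathcal K$ is a polytope, then also $\sum_t\operatorname{gap}_t^2<\infty$, and the net push $d_t$ converges.*

*Proof.* By symmetry assume $\theta:=\beta-\alpha\ge0$. Since $r=R$, the sequences $p_t$ and $q_t$ are driven in the same set. Lemma 2 gives
$$\sum_t\|v_t-u_t\|^2\le E^2,\qquad E:=D/\alpha .$$
As $\delta_t=\theta v_t+\alpha(v_t-u_t)$, we obtain
$$U\le V+E,\qquad\Delta\le\theta V+\alpha E.\tag{3}$$

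If $a=b$, then $\theta=0$, so $\Delta\le D$ and Lemma 3(i) applies. For a polytope, Lemma 2 also gives $\sum_t\|\delta_t\|<\infty$, and Lemma 3(iii) and (ii) apply.

Now let $\theta>0$. Lemma 1(a) and the Cauchy–Schwarz inequality give
$$\sum_{t\le T}\langle g_t,v_t\rangle\ge V^2,\qquad\sum_{t\le T}\langle g_t,u_t\rangle\le G^2+U^2+\Gamma U .$$
Combining these with (2),
$$\beta V^2\le\alpha G^2+\alpha U^2+\alpha(4G+2L\Delta)U+GD+G\Delta+L\Delta^2 .$$
Substitute (3) on the right. This gives a quadratic polynomial in $V$ whose coefficients depend only on $L,G,D,\alpha,\beta$. Its leading coefficient is
$$\alpha+2\alpha L\theta+L\theta^2=\alpha+\theta L(\alpha+\beta)\le\alpha+\theta/4 .$$
Hence $\frac34\theta V^2\le c_1V+c_2$ for constants $c_1,c_2$. So $V$ is bounded, and by (3) so are $U$ and $\Delta$. Lemma 3(i) and (ii) finish the proof. ∎

### 3.3 Convergence Results for Increasing Objectives

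When $r\ne R$, the two players no longer synchronize. We compare them through the following lemma, proved in Appendix D. Let $S_r=\{z\ge0:\sum_iz_i=r\}$.

**Lemma 4.** *Let $p\in S_r$ and $q\in S_R$ satisfy $p\le q$, and let $g\ge0$. Put $u=\Pi_{r\mathcal B}(p+g)-p$ and $v=\Pi_{R\mathcal B}(q+g)-q$. Then $p+u\in S_r$, $q+v\in S_R$, $p+u\le q+v$, and*
$$\langle g,v-u\rangle\ge\|v-u\|^2 .$$

**Theorem 2.** *Let $\mathcal K=\mathcal B$, let $\phi$ be $L$-smooth and increasing, and let $L(\alpha+\beta)\le1/4$. Suppose that $\beta/\alpha$ lies between $1$ and $b/a$. From every initialization, $\operatorname{gap}_t\to0$. The mean squared gap up to time $T$ is $O(T^{-1/2})$, and it is $O(T^{-1})$ if $\alpha\ne\beta$. The constants may depend on $n$.*

*Proof.* By symmetry assume $b\ge a$. Then $\theta=\beta-\alpha\ge0$ and $R\ge r$.

Introduce two auxiliary sequences, driven by the actual gradients $g_t$. The first starts at $re_1$ in $r\mathcal B$ and has steps $\tilde u_t$. The second starts at $Re_1$ in $R\mathcal B$ and has steps $\tilde v_t$. By induction, Lemma 4 applies to this pair at every step. By Lemma 2,
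$$\Lambda:=\sum_t\big(\|u_t-\tilde u_t\|+\|v_t-\tilde v_t\|\big)<\infty .$$
Put $\tilde\delta_t=\theta\tilde v_t+\alpha(\tilde v_t-\tilde u_t)$, so that $\sum_t\|\delta_t-\tilde\delta_t\|\le\beta\Lambda$. Let
$$W^2=\sum_{t\le T}\big(\theta\|\tilde v_t\|^2+\alpha\|\tilde v_t-\tilde u_t\|^2\big).$$
Since $\theta+\alpha=\beta$, Cauchy–Schwarz gives $\sum_{t\le T}\|\tilde\delta_t\|^2\le\beta W^2$. Therefore $\Delta\le\sqrt\beta\,W+\beta\Lambda$. By Lemma 1(a), Lemma 4 and (2),
$$W^2\le\sum_{t\le T}\langle g_t,\tilde\delta_t\rangle\le G\beta\Lambda+GD+G\Delta+L\Delta^2 .$$
After substituting the bound on $\Delta$, the coefficient of $W^2$ on the right is $L\beta\le1/4$. So $W$ and $\Delta$ are bounded, and Lemma 3(i) applies.

If $\theta>0$, the bound on $W$ makes $\tilde v_t$ and $\tilde u_t$ square-summable. Then $U$ and $V$ are bounded, and Lemma 3(ii) applies. ∎

## 4 Cycles under Mismatched Learning Rates

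Neither theorem extends to any other ratio, however small the steps are.

**Theorem 3.** *Let $n\ge3$ and $\mathcal K=\mathcal B$. Fix $a,b,\alpha,\beta>0$ with $\beta/\alpha\ne b/a$. There are constants $L,c>0$ with the following property. For every sufficiently small $\eta>0$, there are an $L$-smooth objective and an initialization for which OGDA with learning rates $\eta\alpha,\eta\beta$ is periodic and satisfies $\operatorname{gap}_t\ge c$ for all $t$. If $\beta/\alpha$ does not lie between $1$ and $b/a$, the objective can be chosen increasing.*

The idea is to design the trajectory first and then fit an objective to it. As before, let $r=a/\alpha$ and $R=b/\beta$.

**Definition 1.** A *loop* is a triple of smooth closed curves $p,q,h$ in $\mathbb R^3$, with $p$ in $r\mathcal B$ and $q$ in $R\mathcal B$, such that:

- (L1) For some $\epsilon_0>0$ and all parameters with $|\sigma-\tau|\le\epsilon_0$, the vector $h(\sigma)-p'(\sigma)$ is normal to $r\mathcal B$ at $p(\tau)$, and $h(\sigma)-q'(\sigma)$ is normal to $R\mathcal B$ at $q(\tau)$.
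- (L2) The curve $d=\beta q-\alpha p$ is embedded, that is, injective with $d'\ne0$.
- (L3) The function $\beta\|q'\|^2-\alpha\|p'\|^2$ takes both signs.

The loop is *positive* if $p$ lies in $S_r$, $q$ lies in $S_R$, and $h>0$.

Condition (L1) says that the input $h$ drives both curves. Conditions (L2) and (L3) will let us turn $h$ into a gradient. The next two lemmas are proved in Appendices E and F.

**Lemma 5.** *If a loop exists, the first conclusion of Theorem 3 holds for $n=3$. If the loop is positive, the objective can be chosen increasing.*

**Lemma 6.** *If $r<R$, a loop exists. If also $\beta<\alpha$, a positive loop exists.*

*Proof of Theorem 3.* We have $r\ne R$, so by symmetry assume $r<R$. This means $\beta/\alpha<b/a$. The ratio then fails to lie between $1$ and $b/a$ exactly when $\beta<\alpha$. Apply Lemmas 5 and 6. For $n>3$, let the objective ignore the extra coordinates and initialize them at zero. ∎

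*Remark.* The Minty condition does not explain Theorem 1. That condition is preserved when each player's variable is rescaled. It therefore gives best-iterate convergence for small steps at every ratio (see [1]). The objectives of Theorem 3 must violate it for small $\eta$, yet OGDA converges on them once the rates are matched.

## 5 The Clipped Sum of Expressed Opinions

We return to the nonsmooth objective (1), with $\mathcal K=\mathcal B$, $a=b=k$ and $\alpha=\beta=\eta$. Algorithm 2 of [5] runs OGDA with a separate one-sided gradient for each player:

- The min player uses $g^x_j=\ell_j$ if $s_j+d_j>-1$, and $g^x_j=0$ if $s_j+d_j<-1$.
- The max player uses $g^y_j=\ell_j$ if $s_j+d_j<1$, and $g^y_j=0$ if $s_j+d_j>1$.

At equality, any value in $[0,\ell_j]$ is allowed. The two gradients can now differ, but their difference always pulls the players together. The following theorem is proved in Appendix G.

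**Theorem 4.** *Suppose $\ell_1>\ell_2\ge\dots\ge\ell_n$, $\lambda:=1-\|s\|_\infty>0$, and $\eta\le\lambda/(9\ell_1)$. From every initialization, this algorithm has $x_t=y_t=ke_1$ for all*
$$t\ge2+\frac{4\sqrt2\,k\,(1+k/\lambda)}{\eta(\ell_1-\ell_2)} .$$
*If $s=0$ and $k<n$ is a positive integer, the true duality gap $\max_{y'}f(x,y')-\min_{x'}f(x',y)$ of this profile is*
$$2\max\{0,\ \ell_2+\dots+\ell_{k+1}-\ell_1\}.$$

So the algorithm ends at the dominant-strategy profile of the *unclipped* game.

**Example.** Let $s=0$ and $k\ge3$, and take $k+1$ disjoint stars. Each center listens only to itself, and each leaf gives equal weight to itself and its center. The first star has $m+1$ leaves and the others have $m\ge1$. Then
$$n=(k+1)(m+1)+1,\qquad\ell_2=\dots=\ell_{k+1}=1+m/2,\qquad\ell_1=\ell_2+1/2 .$$
The algorithm ends with true duality gap $(k-1)(m+2)-1\ge n/2$.

In contrast, the profile $x=y=e_1+\dots+e_k$ has true duality gap at most $1$. Indeed, $f(x,0)=-\ell_1-(k-1)\ell_2$, and the max player can gain at most $2\ell_1+(k-2)\ell_2$ from there. The min player's deviations are symmetric.

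Hence, for fixed $k$, no general bound on this algorithm's true duality gap can have a residual error of $o(n)$.

## 6 Discussions and Future Work

The common shape of the strategy sets is essential. Any min-max problem can be written as $\phi(y-x)$ by placing the two sets in orthogonal subspaces, so the hardness results [2,3] apply without it.

Theorems 1 and 2 concern first-order equilibria, which need not be global saddle points. They also do not assert that the strategies converge to a single point.

The objectives in Theorem 3 are constructed for the purpose and depend on $\eta$. It remains open whether a smoothed version of (1) can itself cycle under mismatched rates. We also do not know whether the dimension-free bound $O(\epsilon^{-4})$ for equal budgets is tight.

## A Proof of Lemma 1

(a) The vector $g_t-w_t$ is normal at $z_{t+1}$. Testing against $z_t$ gives $\|w_t\|^2\le\langle g_t,w_t\rangle$, and hence $\|w_t\|\le G$.

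Likewise, $g_{t-1}-w_{t-1}$ is normal at $z_t$. Testing against $z_{t+1}$ gives $\langle g_{t-1},w_t\rangle\le\langle w_{t-1},w_t\rangle$. Adding $\langle g_t-g_{t-1},w_t\rangle$ to both sides yields the last claim.

(b) Use (a) and summation by parts:
$$\sum_{t=i}^j\langle g_t,w_t\rangle=\langle g_j,z_{j+1}-z_i\rangle-\sum_{t=i+1}^j\langle g_t-g_{t-1},z_t-z_i\rangle .$$

(c) By (a), $\|w_t\|\le\|w_{t-1}\|+\gamma_t$. Fix $m$ and put $\omega_t=\sum_{j=t-m+2}^t\gamma_j$. Each of $w_{t-m+1},\dots,w_t$ has norm at least $\|w_t\|-\omega_t$. So (b) gives
$$\|w_t\|\le\omega_t+\sqrt{\rho(G+\omega_t)/m}.$$
Let $t\to\infty$, and then $m\to\infty$. ∎

## B Proof of Lemma 2

At step $t$, the two points being projected differ by $\psi_t$. Projections are firmly nonexpansive [17], so $\|\psi_{t+1}\|^2\le\langle\psi_{t+1},\psi_t\rangle$. Thus
$$\|\psi_{t+1}-\psi_t\|^2\le\|\psi_t\|^2-\|\psi_{t+1}\|^2,$$
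and summing proves the first claim.

For the second claim we use the following fact, a version of the result of [11]. We include its proof for completeness.

*Fact.* For every finite family of subspaces of $\mathbb R^n$ there is a constant $C$ with the following property. Any finite path $z_0,\dots,z_m$ obtained by successive orthogonal projections onto members of the family satisfies $(\text{length})^2\le C(\|z_0\|^2-\|z_m\|^2)$.

We use induction on the size of the family, the empty family being trivial. We may assume that $z_0$ is orthogonal to the intersection of the family, since that component affects neither side. By compactness, there is $c>0$ such that every vector $z$ orthogonal to the intersection is at distance at least $c\|z\|$ from some member.

Cut the path into minimal blocks that use every member, followed by a possibly incomplete block. Apart from its last step, each block uses a proper subfamily. By induction and Pythagoras' theorem, each block therefore satisfies the claim with a uniform constant.

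A complete block starting at $z$ visits every member, so it has length at least $c\|z\|$. Hence it reduces the squared norm by a fixed fraction. The block lengths are thus bounded by a geometric sequence with sum $O(\|z_0\|)$. If there is a complete block, then $\|z_0\|^2=O(\|z_0\|^2-\|z_m\|^2)$, and the Fact follows. If there is none, it follows from the induction hypothesis.

Now let $Z$ be a polytope. For each face $F$, let $P_F$ be the orthogonal projection onto the direction space of $F$. The map $\Pi_Z$ is continuous and affine on finitely many polyhedra, with linear parts $P_F$. Subdividing the segment between the two points being projected gives
$$\psi_{t+1}=\sum_F\pi_FP_F\psi_t$$
for some probability vector $\pi$.

Let $N(\psi)$ be the supremum of the lengths of all finite paths from $\psi$ that use the maps $P_F$. By the Fact, $N$ is finite. It is convex, being a supremum of seminorms, and it satisfies $\|\psi-P_F\psi\|+N(P_F\psi)\le N(\psi)$. Averaging with weights $\pi_F$ gives
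$$\|\psi_t-\psi_{t+1}\|+N(\psi_{t+1})\le N(\psi_t).$$
Summing over $t$ proves the claim. ∎

## C Proof of Lemma 3

Let $\hat d_t=\hat y_t-\hat x_t$, so that $\delta_t=\hat d_{t+1}-\hat d_t$. By nonexpansiveness,
$$\|x_t-\hat x_{t+1}\|\le\alpha\gamma_t,\qquad\|y_t-\hat y_{t+1}\|\le\beta\gamma_t .$$
Hence $L\|d_t-\hat d_{t+1}\|\le\gamma_t/4$. For $t\ge2$ this gives
$$\gamma_t\le L\|d_t-d_{t-1}\|\le L\|\delta_t\|+(\gamma_t+\gamma_{t-1})/4.\tag{4}$$
Since $\gamma_1\le2G$, we get $\Gamma\le2G+L\Delta+\Gamma/2$. This is the first part of (2).

By smoothness,
$$\phi(\hat d_{t+1})-\phi(\hat d_t)\ge\langle\nabla\phi(\hat d_{t+1}),\delta_t\rangle-\tfrac L2\|\delta_t\|^2\ge\langle g_t,\delta_t\rangle-\tfrac14\gamma_t\|\delta_t\|-\tfrac L2\|\delta_t\|^2 .$$
The values of $\phi$ on $\mathcal Y-\mathcal X$ differ by at most $GD$. Summing gives $\sum_{t\le T}\langle g_t,\delta_t\rangle\le GD+\Gamma\Delta/4+L\Delta^2/2$. Inserting the bound on $\Gamma$ yields the second part of (2).

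The vector $g_t-u_t$ is normal to $\mathcal X$ at $\hat x_{t+1}$. So for every $x'\in\mathcal X$,
$$\langle g_t,x'-x_t\rangle\le\langle u_t,x'-\hat x_{t+1}\rangle+G\alpha\gamma_t .$$
The same argument applies to the max player, and therefore
$$\operatorname{gap}_t\le D(\|u_t\|+\|v_t\|)+G(\alpha+\beta)\gamma_t.\tag{5}$$

(i) If $\Delta$ is bounded, so is $\Gamma$, and thus $\gamma_t\to0$. Lemma 1(c) and (5) give $\operatorname{gap}_t\to0$. Since $\sum_{t\le T}\gamma_t\le\sqrt T\,\Gamma$, Lemma 1(b) gives $U^2+V^2=O(\sqrt T)$. Now apply (5).

(ii) Bounds on $U$ and $V$ give bounds on $\Delta$ and $\Gamma$. Apply (5).

(iii) Summing (4) gives $\sum_t\gamma_t<\infty$, so Lemma 1(b) bounds $U$ and $V$. Also $\hat d_t$ converges and $d_t-\hat d_{t+1}\to0$. ∎

## D Proof of Lemma 4

The vector $p+g$ is nonnegative with sum at least $r$. Its projection onto $r\mathcal B$ therefore lies in $S_r$ and is obtained by subtracting a common threshold and taking positive parts. The same holds for $q+g$. So for some $\tau,\tau'$,
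$$u_i=\max\{g_i-\tau,-p_i\},\qquad v_i=\max\{g_i-\tau',-q_i\},\qquad\sum_iu_i=\sum_iv_i=0 .$$
If $\tau'>\tau$, then $v\le u$, with strict inequality wherever $q_i+v_i>0$. This contradicts the equality of the sums. Hence $c:=\tau-\tau'\ge0$, which gives $p+u\le q+v$.

For every $i$ we have $v_i\le u_i+c$, with equality unless $u_i=-p_i\le0$. Therefore
$$\langle u,v-u\rangle=\sum_iu_i(v_i-u_i-c)\ge0 .$$
Finally, $q+u\in S_R$, and $g-v$ is normal at $q+v$. Thus
$$\langle g,v-u\rangle\ge\langle v,v-u\rangle=\|v-u\|^2+\langle u,v-u\rangle\ge\|v-u\|^2.\qquad∎$$

## E Proof of Lemma 5

*Fitting an objective.* A normal vector at a point of a smooth curve in a convex set is orthogonal to the curve's velocity. So (L1) gives
$$\langle h,p'\rangle=\|p'\|^2,\qquad\langle h,q'\rangle=\|q'\|^2.\tag{6}$$
By (L3), $\langle h,d'\rangle$ takes both signs. Choose a smooth positive function $\kappa$ with $\oint\kappa\langle h,d'\rangle\,d\sigma=0$.

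Reparametrize so that $\sigma$ advances at speed $\kappa$, and multiply $h$ by $\kappa$. This preserves (L1), (L2) and positivity. After scaling $\kappa$, we may assume that the period is $1$ and that $\oint\langle h,d'\rangle=0$.

On a tubular neighborhood of the embedded curve $d$, define
$$\phi_0(d(\sigma)+\nu)=\int_0^\sigma\langle h,d'\rangle+\langle h(\sigma),\nu\rangle\qquad\text{for small }\nu\perp d'(\sigma).$$
Multiplying by a cutoff gives a smooth, compactly supported function $\phi_0$ with $\nabla\phi_0(d(\sigma))=h(\sigma)$.

*An exact discrete orbit.* Let $N=\lceil1/\eta\rceil$ and $\sigma_t=t/N$. Define $N$-periodic sequences by
$$\hat x_t=\alpha p(\sigma_t),\qquad\hat y_t=\beta q(\sigma_t),\qquad g_t=\frac1\eta\int_{\sigma_t}^{\sigma_{t+1}}h .$$
For small $\eta$, (L1) shows that
$$\hat x_t+\eta\alpha g_t-\hat x_{t+1}=\alpha\int_{\sigma_t}^{\sigma_{t+1}}(h-p')$$
is normal to $\mathcal X$ at $\hat x_{t+1}$. So $\hat x_t$ obeys its OGDA update, and likewise $\hat y_t$.

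Define $x_t,y_t$ by the other two updates. Since $g_t=h(\sigma_{t+1})+O(\eta)$, we have $\gamma_t=O(\eta)$. Hence
$$x_t=\hat x_{t+1}+O(\eta^2),\qquad y_t=\hat y_{t+1}+O(\eta^2),\qquad d_t=d(\sigma_{t+1})+O(\eta^2).$$
It follows that $g_t-\nabla\phi_0(d_t)=O(\eta)$. By (L2), the points $d_1,\dots,d_N$ are at least $2c_0\eta$ apart, for a constant $c_0>0$.

Take a smooth function $\chi$ supported in the open unit ball and equal to $1$ near $0$. Set
$$\phi(z)=\phi_0(z)+\sum_{t=1}^N\langle g_t-\nabla\phi_0(d_t),\,z-d_t\rangle\,\chi\!\Big(\frac{z-d_t}{c_0\eta}\Big).$$
The added terms have disjoint supports, gradients $O(\eta)$, and Hessians $O(1)$. So $\phi$ has gradient and Hessian bounded independently of $\eta$, and $\nabla\phi(d_t)=g_t$ exactly. Our sequences are therefore a periodic run of OGDA on $\phi$.

*The gap.* The function $\sigma\mapsto\operatorname{gap}(\alpha p(\sigma),\beta q(\sigma))$, computed for $\phi_0$, is continuous. If it vanished, $h$ would be normal at both $p$ and $q$. Then (6) would give $p'=q'=0$, contradicting (L2). So it has a positive minimum, and $\operatorname{gap}_t$ is within $O(\eta)$ of its value at $\sigma_{t+1}$.

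*Positive loops.* Here $g_t>0$, and all iterates lie in $S_a\times S_b$. Add $M\sum_iz_i$ to $\phi$, where $M$ is the uniform bound on $\|\nabla\phi\|$. The objective becomes increasing. Since $M\mathbf 1$ is normal at every iterate, neither the projections nor the gaps change. ∎

## F Proof of Lemma 6

We use the following observation.

(E) *Let $\xi$ be a smooth embedded closed curve of unit speed, and let $c\ne0$. Let $\zeta_\mu$ be smooth closed curves with uniformly bounded derivatives, such that $\zeta_\mu\to0$ and $\langle\zeta_\mu',\xi'\rangle\to0$ uniformly as $\mu\to0$. Then $c\xi+\zeta_\mu$ is embedded for small $\mu$.*

Indeed, on any arc of a fixed small length around $\sigma$, the derivative of this curve has inner product of one strict sign with the fixed vector $\xi'(\sigma)$. Points with more distant parameters stay apart by uniform convergence.

**Case 1: $\beta<\alpha$.** Take a smooth embedded closed curve $\xi$ of unit speed in the triangle $S_r$. Choose it to run along the side $z_j=0$ during a parameter interval $I_j$, for $j=1,2,3$, with the intervals disjoint. The outward unit normals of the sides within the plane of the triangle are $\nu_j=(\mathbf 1-3e_j)/\sqrt6$. They sum to zero.

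Fix $H$ with $\beta H^2>\alpha$. Let $m_1,m_2,m_3\ge0$ be translates of one smooth bump of height $H$ and width $\mu$, centered in $I_1,I_2,I_3$. Set
$$w(\sigma)=\int_0^\sigma\sum_jm_j\nu_j,\qquad p=\xi,\qquad q=\xi+w+\tfrac{R-r}3\mathbf 1,\qquad h=q'+(H+2)\mathbf 1 .$$
The curve $w$ is closed and $w=O(\mu)$. For small $\mu$, the curve $q$ lies in $S_R$, and $h>0$.

The vector $h-q'$ is a positive multiple of $\mathbf 1$, so it is normal on all of $S_R$. Where all bumps vanish, $h-p'$ is likewise normal on all of $S_r$. On the support of $m_j$, the vector $h-p'$ is positive and its two coordinates other than $j$ are equal and largest. So it is normal to $r\mathcal B$ along the whole side $z_j=0$. This proves (L1).

Up to a constant, $d=(\beta-\alpha)\xi+\beta w$, and $w'\perp\xi'$. So (E) gives (L2). Finally,
$$\beta\|q'\|^2-\alpha\|p'\|^2=\beta\Big(1+\sum_jm_j^2\Big)-\alpha$$
takes both signs. The loop is positive.

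**Case 2: $\beta\ge\alpha$.** Now put $\nu_j=\mathbf 1-2e_j$, so that $\nu_1+\nu_2+\nu_3=\mathbf 1$. The ball $r\mathcal B$ is defined by $|\langle\mathbf 1,z\rangle|\le r$ and $|\langle\nu_j,z\rangle|\le r$ for $j=1,2,3$.

Fix $0<\epsilon<\min\{r,R-r\}$. The section of $r\mathcal B$ by the plane $\langle\mathbf 1,z\rangle=r-\epsilon$ is the hexagon $-\epsilon/2\le z_j\le r-\epsilon/2$. Take a smooth embedded closed curve $\xi$ of unit speed in this hexagon. Choose it to meet the boundary in exactly three segments, one interior to each side $\langle\nu_j,z\rangle=r$, during parameter intervals $I_j$.

By a partition of unity, choose a smooth closed curve $\omega$ with three properties:

- $\langle\mathbf 1,\omega\rangle=1$ everywhere;
- $\langle\nu_j,\omega\rangle=0$ on a neighborhood of $I_j$;
- $\omega=\mathbf 1/3$ on an interval $I_0$ disjoint from these neighborhoods.

Let $m_0,\dots,m_3\ge0$ be smooth functions, each with integral $\mu$, where $m_j$ is supported in the interior of $I_j$ for $j\ge1$. With all sums over $j=1,2,3$, set
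$$w(\sigma)=\int_0^\sigma\Big(\sum_jm_j\nu_j-m_0\mathbf 1\Big),\qquad p=\xi-\langle\mathbf 1,w\rangle\,\omega,\qquad q=p+w+\tfrac{R-r+\epsilon}3\mathbf 1,$$
$$h=p'+\sum_jm_j\nu_j=q'+m_0\mathbf 1 .$$
Again $w$ is closed and $w=O(\mu)$.

Near $I_j$ we have $\langle\nu_j,p\rangle=\langle\nu_j,\xi\rangle\le r$, with equality on $I_j$. All other constraints have uniform slack along $\xi$, so $p$ lies in $r\mathcal B$ for small $\mu$. Also $\langle\mathbf 1,q\rangle=R$ and
$$q_j\ge\frac{2(R-r)-\epsilon}6-O(\mu)>0,$$
so $q$ lies in $S_R$. The two expressions for $h$ now give (L1). It remains to choose the functions $m_j$.

*If $\beta>\alpha$,* let $m_1,m_2,m_3$ be $\mu$ times fixed bumps. Let $m_0$ be a narrow bump in $I_0$ of fixed height $H$, where $3\alpha H^2>\beta$. Then
$$p'=\xi'+m_0\mathbf 1+O(\mu),\qquad q'=\xi'+O(\mu).$$
Since $\xi'\perp\mathbf 1$, observation (E) with $c=\beta-\alpha$ gives (L2). The function in (L3) equals $\beta-\alpha(1+3m_0^2)+O(\mu)$, which takes both signs.

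*If $\beta=\alpha$,* let $m_0$ be constant, and let each other $m_j$ be positive exactly on one open interval. Up to a constant, $d=\alpha w$. We have $w'\ne0$, because $m_0>0$ and each $\nu_j$ is independent of $\mathbf 1$.

The projection of $w$ along $\mathbf 1$ travels once around a triangle and pauses only at the vertices. During each pause, $w$ moves strictly in the direction $-\mathbf 1$. So $w$ is injective, which proves (L2). By (6) and Pythagoras' theorem,
$$\|q'\|^2-\|p'\|^2=\|h-p'\|^2-\|h-q'\|^2=3\Big(\sum_jm_j^2-m_0^2\Big).$$
This is negative during the pauses. It is positive at the peak of $m_1$, since $m_1$ is nonconstant and has the same integral as the constant $m_0$. This proves (L3). ∎

## G Proof of Theorem 4

Let $h_t=g^y_t-g^x_t$ and $\hat d_t=\hat y_t-\hat x_t$. In each coordinate, at most one of the two gradients differs from $\ell$. Hence
$$\|g_t^x-\ell\|+\|g_t^y-\ell\|\le\|h_t\|_1 .$$
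If $h_{t,j}<0$, then $d_{t,j}\ge\lambda$. If $h_{t,j}>0$, then $d_{t,j}\le-\lambda$. Therefore $\langle h_t,d_t\rangle\le-\lambda\|h_t\|_1$.

Projection onto $k\mathcal B$ is soft thresholding. In the updates of $x_t$ and $y_t$ the threshold is at most $\eta\ell_1$, because that threshold already restores feasibility. So each coordinate of $x_t-\hat x_t$ and of $y_t-\hat y_t$ is at most $2\eta\ell_1$ in absolute value. Thus $\|d_t-\hat d_t\|_\infty\le4\eta\ell_1$.

Using nonexpansiveness and $\|h_t\|^2\le\ell_1\|h_t\|_1$,
$$\|\hat d_{t+1}\|^2\le\|\hat d_t+\eta h_t\|^2\le\|\hat d_t\|^2-\eta(2\lambda-9\eta\ell_1)\|h_t\|_1\le\|\hat d_t\|^2-\eta\lambda\|h_t\|_1 .$$
Summing gives
$$\eta\sum_t\|h_t\|_1\le4k^2/\lambda.\tag{7}$$

Let $z^*=ke_1$ and $\mu=(\ell_1-\ell_2)/\sqrt2$. The normal cone of $k\mathcal B$ at $z^*$ is $\{\nu:\nu_1\ge|\nu_j|\text{ for all }j\}$. It contains the ball of radius $\mu$ around $\ell$. So every point within distance $\eta\mu$ of $z^*+\eta\ell$ projects to $z^*$. By nonexpansiveness, for every $z$,
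$$\|\Pi_{k\mathcal B}(z+\eta\ell)-z^*\|\le(\|z-z^*\|-\eta\mu)^+ .$$
Consequently $\rho_t=\|\hat x_t-z^*\|+\|\hat y_t-z^*\|$ satisfies
$$\rho_{t+1}\le(\rho_t-\eta\mu)^++\eta\|h_t\|_1 .$$
Since $\rho_1\le4k$, inequality (7) shows that $\rho_t\le\eta\mu$ for some $t\le1+4k(1+k/\lambda)/(\eta\mu)$.

Whenever $\rho_t\le\eta\mu$, we have $\|d_t\|_\infty\le\eta\mu+4\eta\ell_1<\lambda$. Then both gradients equal $\ell$, so $\rho_{t+1}=0$ and $x_{t+1}=y_{t+1}=z^*$. By induction this persists, which proves the first claim.

For the second claim, let $s=0$ and $x=ke_1$, and consider the max player's reply $y$.

- If $y_1=k-\tau$ with $0\le\tau\le1$, her payoff is at most $-\tau\ell_1+\tau\ell_2\le0$. The payoff $0$ is attained at $\tau=0$.
- If $y_1<k-1$, node 1 stays at $-1$, and her payoff is at most $-\ell_1+\ell_2+\dots+\ell_{k+1}$. This value is attained by $y=e_2+\dots+e_{k+1}$.

Her best payoff is therefore $\max\{0,\ \ell_2+\dots+\ell_{k+1}-\ell_1\}$. Since $\phi$ is odd when $s=0$, the min player's best payoff against $y=ke_1$ is the negative of this. The formula follows. ∎
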